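\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\one}{\mathbf{1}}

\title{Recovering LP Error Probabilities and Random Regular Tanner Graphs from a Pseudoweight Layer}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The degree-$M$ pseudoweight enumerating function (PWEF) of a binary parity-check matrix with $n$ columns and row weights at most $k$ is shown to give, by a linear formula, the exact block error probability of linear-programming decoding on every binary-input memoryless symmetric channel, provided that $M\ge 3nk^{n-1}$. A degree exponential in $n$ is necessary in the worst case, already for $k=6$. Much less is needed for a random $(j,k)$-regular Tanner graph with $3\le j<k$ (with no multiple edges, and no $4$-cycles if $k=4$). With high probability, any one of its PWEFs of degree $M\ge(\log n)^{30k}$ determines it up to isomorphism among Tanner graphs with check degrees at most $k$. Irregular examples are given which have inequivalent fundamental cones and equal PWEFs in every degree.
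\end{abstract}

\section{Introduction}

The \emph{weight enumerator} of a linear code yields bounds on the error probability of maximum likelihood decoding, but it determines neither this probability nor the code. Under linear-programming (LP) decoding \cite{FWK}, the transmitted word competes with \emph{pseudocodewords}, which come from finite covers of the Tanner graph and generate the \emph{fundamental cone} \cite{VK,KLVW}. Flanagan \cite{Flanagan} sorted them into layers by the cover degree $M$ and attached to each layer a \emph{pseudoweight enumerating function} (PWEF). Like the weight enumerator, which is the case $M=1$, the PWEF records how often each value occurs in a word and forgets where it occurs. We ask how much is really forgotten.

In \cite{Flanagan}, the PWEF was averaged over regular low-density parity-check (LDPC) code ensembles in order to find the growth rate of the pseudoweight distribution. Enumerators of fixed degree have also been computed for protograph ensembles \cite{ADR}, turbo-like codes \cite{RHG} and spatially coupled codes \cite{ZMS}, where they serve to estimate a minimum pseudoweight. An exact finite-length ensemble analysis is known for the erasure channel \cite{Di}, while for general channels the LP error probability has been studied through bounds \cite{KV,HE}. We know of no earlier result which recovers either this probability or the Tanner graph from a PWEF.

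In this paper we do both. For length $n$, row weights at most $k$ and $M\ge3nk^{n-1}$, we show that the LP error probability on a memoryless symmetric channel is a \emph{linear} function of the degree-$M$ PWEF, and we identify the part of the PWEF which the error probabilities determine in return (Theorem~\ref{thm:lp}). By linearity, the average enumerator of \cite{Flanagan} gives the exact average error probability. We then show that for almost every $(j,k)$-regular Tanner graph with $3\le j<k$ (with no multiple edges, and no $4$-cycles if $k=4$), one layer of polylogarithmic degree determines the graph among those with check degrees at most $k$. So do its LP error probabilities, taken over all such channels (Theorem~\ref{thm:main}). Irregular examples show that in the worst case the error probability needs exponential degree, and the graph cannot be recovered at all (Theorem~\ref{thm:examples}).

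Several ideas are borrowed. Naiman and Wynn \cite{NW} used the Euler characteristic to turn union bounds into identities, and Derksen and Fink \cite{DF} studied matroid polytopes up to relabelling through their indicator functions. Vertices of random regular graphs were told apart by their neighborhoods in \cite{Bollobas,MS}, and Lemma~\ref{lem:random} is a variant of that technique. Dense random graphs are reconstructed from counts of small subgraphs in \cite{DPZ}. Our examples use the twisting device of Cai, F\"urer and Immerman \cite{CFI}.

\section{Preliminaries and Notation}

Logarithms are natural, $[n]=\{1,\dots,n\}$, and $\one_A$ is the indicator function of $A$. Let $H$ be a binary parity-check matrix with $n$ columns. Zero rows and repeated rows affect none of the objects below, and we discard them. A \emph{check} is the support of a row, and we identify sets with their incidence vectors.

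\begin{definition}[\cite{KLVW,Flanagan}]
A vector $z\in\{0,\dots,M\}^n$ is a \emph{degree-$M$ pseudocodeword} if some $M$-cover of the Tanner graph has a codeword in which exactly $z_i$ copies of variable $i$ equal $1$, for each $i$. The \emph{pseudoweight} of $z$ is $u=(u_1,\dots,u_M)$, where $u_r=|\{i:z_i=r\}|$. The degree-$M$ \emph{PWEF} is
\[
B^{(M)}_H(x)=\sum_u B^{(M)}_u(H)\,x^u,
\]
where $x^u=x_1^{u_1}\cdots x_M^{u_M}$ and $B^{(M)}_u(H)$ counts the degree-$M$ pseudocodewords of pseudoweight $u$.
\end{definition}

We write $\binom nu$ for the number of vectors in $\{0,\dots,M\}^n$ of pseudoweight $u$.

\begin{definition}
The \emph{fundamental cone} $\cK(H)$ consists of the $z\in\mathbb{R}_{\ge0}^n$ with $z_i\le\sum_{l\in h\setminus\{i\}}z_l$ for every check $h$ and every $i\in h$. Its \emph{symmetrization} is the function
\[
S_H(z)=\frac1{n!}\sum_\pi\one_{\cK(H)}(\pi z),
\]
where $\pi$ runs over the coordinate permutations.
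\end{definition}

The following is an integer form of the description of the fundamental polytope in \cite{FWK}. We include a proof for completeness.

\begin{proposition}\label{prop:char}
A vector $z\in\{0,\dots,M\}^n$ is a degree-$M$ pseudocodeword if and only if, for every check $h$, the sum $\sum_{i\in h}z_i$ is even and
\begin{equation}\label{eq:odd}
\sum_{i\in T}(M-z_i)+\sum_{i\in h\setminus T}z_i\ge M
\end{equation}
for all $T\subseteq h$ of odd size.\footnote{The closed form in \cite[Proposition 1]{Flanagan} imposes (\ref{eq:odd}) only for $|T|=1$. For $M=2$ it therefore counts $(2,2,2,0,\dots,0)$, which no $2$-cover produces. Our theorems hold under either convention: (\ref{eq:SB}) is unaffected, and in Section~\ref{sec:examples} one replaces $\bar c$ by $c$.}
\end{proposition}

\begin{IEEEproof}
The permutations defining a cover may be chosen separately on each edge. Hence $z$ is a degree-$M$ pseudocodeword exactly when each check $h$ admits a binary $M\times|h|$ array with column sums $z_i$ and all rows of even weight. The left side of (\ref{eq:odd}) is the total Hamming distance from the rows to $T$. This proves necessity.

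Conversely, take an array with these column sums and with the fewest odd rows. Their number is even; suppose it is positive. If two odd rows differed in some column, exchanging their entries there would make both even. So all odd rows equal one set $T$. If an even row were at distance at least $3$ from $T$, such an exchange with an odd row would give another optimal array with two different odd rows. So every even row is at distance $1$ from $T$, and the total distance is at most $M-2$. This contradicts (\ref{eq:odd}).
\end{IEEEproof}

When all entries are at most $2M/3$, the inequalities with $|T|\ge3$ hold automatically. Consequently, for every integer vector $z\in[0,M/3]^n$,
\begin{equation}\label{eq:SB}
S_H(z)=B^{(M)}_u(H)\Big/\binom nu ,
\end{equation}
where $u$ is the pseudoweight of $2z$.

A \emph{channel} will mean a binary-input memoryless symmetric channel. Let $\lambda\in(-\infty,\infty]^n$ be the i.i.d.\ log-likelihood ratios when the zero word is sent, with the convention $\infty\cdot0=0$. The block error probability of LP decoding, with ties counted as errors, is \cite{FWK,VK}
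\[
P_e(H)=\Pr\big[\lambda\cdot z\le0\text{ for some }z\in\cK(H)\setminus\{0\}\big].
\]

We use two standard facts on valuations \cite[Chapters I, IV and VI]{Barvinok}. The dual of a cone $C$ is $C^*=\{\xi:\xi\cdot z\ge0\text{ for all }z\in C\}$.

\begin{lemma}\label{lem:val}
(a) There is a linear functional $\chi$ on the span of the indicator functions of polytopes in $\mathbb{R}^n$ which equals $1$ on each nonempty polytope. It equals $(-1)^d$ on the relative interior of a $d$-dimensional polytope.

(b) If closed polyhedral cones $C_i$ and real numbers $c_i$ satisfy $\sum_ic_i\one_{C_i}=0$, then $\sum_ic_i\one_{C_i^*}=0$.
\end{lemma}

The $(j,k)$-regular ensemble $\cM_n$ has $n$ variable nodes of degree $j$ and $m=nj/k$ check nodes of degree $k$, whose sockets are matched uniformly at random. A variable joined to a check several times is counted that many times in the constraints of the check. We write $\cM_n^*$ for $\cM_n$ conditioned on having no multiple edges and, if $k=4$, no $4$-cycles. The numbers of short cycles are asymptotically independent Poisson variables (see, e.g., \cite{DB}), so the conditioning event has probability bounded away from zero. An event holds \emph{with high probability} if its probability tends to $1$ as $n\to\infty$ with $j,k$ fixed.

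\section{Exact Error Probability of the LP Decoder}

Fix $n$ and $k$. The hyperplanes $a\cdot z=0$, with $a\in\mathbb{Z}^n$ and $0<\|a\|_1\le k$, divide $\mathbb{R}_{\ge0}^n\setminus\{0\}$ into relatively open cones of various dimensions, which we call \emph{cells}. By Cramer's rule, each extreme ray of the closure of a cell contains a nonzero integer vector with entries at most $k^{n-1}$. By adding a maximal linearly independent set of these vectors, we choose in each cell $\sigma$ an integer point $z_\sigma$ with entries at most $nk^{n-1}$. For a given channel put
\[
\kappa_\sigma=(-1)^{\dim\sigma-1}\Pr[\lambda\cdot z\le0\text{ for all }z\in\sigma].
\]
Let $\kappa_u$ be the sum of $\kappa_\sigma$ over the cells for which $2z_\sigma$ has pseudoweight $u$. These numbers do not depend on $H$.

\begin{theorem}\label{thm:lp}
(a) If $H$ has $n$ columns and row weights at most $k$, and $M\ge3nk^{n-1}$, then on every channel
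\begin{equation}\label{eq:exact}
P_e(H)=\sum_u\kappa_u\,B^{(M)}_u(H)\Big/\binom nu .
\end{equation}

(b) Two matrices $H,H'$ with $n$ columns satisfy $P_e(H)=P_e(H')$ on every channel if and only if $S_H=S_{H'}$.
\end{theorem}

\begin{IEEEproof}
(a) The set $\Lambda=\{z\ge0:\sum_iz_i=1,\ \lambda\cdot z\le0\}$ is a polytope, and decoding fails exactly when it meets $\cK(H)$. Since $\cK(H)\setminus\{0\}$ is a union of cells, the indicator of failure is
\[
\chi(\one_{\cK(H)\cap\Lambda})=\sum_\sigma\one_{\cK(H)}(z_\sigma)\,\chi(\one_{\sigma\cap\Lambda}).
\]
If $\lambda\cdot z\le0$ throughout $\sigma$, then $\sigma\cap\Lambda$ is a relatively open polytope of dimension $\dim\sigma-1$. Otherwise it is empty, or it is the disjoint union of two relatively open polytopes of consecutive dimensions, on which $\lambda\cdot z<0$ and $\lambda\cdot z=0$ respectively. In both of these cases $\chi$ vanishes. Taking expectations gives $P_e(H)=\sum_\sigma\kappa_\sigma\one_{\cK(H)}(z_\sigma)$. Permuting the columns of $H$ does not change $P_e(H)$, so averaging over permutations gives
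\begin{equation}\label{eq:PS}
P_e(H)=\sum_\sigma\kappa_\sigma S_H(z_\sigma).
\end{equation}
Now apply (\ref{eq:SB}).

(b) Sufficiency follows from (\ref{eq:PS}) with $k=n$. For necessity, put
\[
f=\sum_\pi\big(\one_{\pi\cK(H)}-\one_{\pi\cK(H')}\big)=n!\,(S_H-S_{H'}),
\]
and let $f^*$ be the same sum with each cone replaced by its dual. If $\lambda$ lies on no rational hyperplane through $0$, decoding succeeds exactly when $\lambda\in\cK(H)^*$ (cf.\ \cite{CS}).

Let $l_1,\dots,l_n>0$ be linearly independent over $\mathbb{Q}$, and let $\theta>0$. Consider the channel which picks $i\in[n]$ with probability $p_i$, reveals $i$, and acts as the binary symmetric channel with log-likelihood ratios $\pm\theta l_i$. Then $P_e(H')-P_e(H)$ is a homogeneous polynomial in $p$. It vanishes on the simplex, and hence identically. Its coefficient of $p_1\cdots p_n$ is a positive multiple of
\[
\sum_{\tau\in\{\pm1\}^n}e^{\theta\,\tau\cdot l/2}f^*(\tau_1l_1,\dots,\tau_nl_n).
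\]
This is zero for all $\theta>0$, and the numbers $\tau\cdot l$ are distinct, so every term is zero. Thus $f^*$ vanishes on a dense set.

The function $f^*$ is constant on the relatively open faces of a finite arrangement of rational hyperplanes through $0$. It is therefore a linear combination of indicators of closed rational cones of dimension less than $n$. The dual of each such cone is invariant under translation by a nonzero integer vector. By Lemma~\ref{lem:val}(b), $f=f_1+\dots+f_r$, where $f_i$ has a period $v_i\in\mathbb{Z}^n\setminus\{0\}$. Choose signs so that $l\cdot v_i>0$. Taking a difference in each direction $v_i$ gives
\[
\sum_{A\subseteq[r]}(-1)^{|A|}f\Big(z-\sum_{i\in A}v_i\Big)=0\quad\text{for all }z.
\]
If $f\ne0$, then $f$ is nonzero at an integer point, since all the cones are rational. As $f$ is supported in $\mathbb{R}_{\ge0}^n$, some such point $z$ minimizes $l\cdot z$. At this point the sum above equals $f(z)$, a contradiction.
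\end{IEEEproof}

The proof of (a) also applies to Tanner graphs with multiple edges, since their constraints still have $\|a\|_1\le k$. Let $B^{(M)}(x)$ be the PWEF of the single parity-check code of length $k$. By the count in \cite[Section III]{Flanagan}, a fixed vector of pseudoweight $u$ is a degree-$M$ pseudocodeword with probability $\mathrm{Coeff}[(B^{(M)}(x))^m,x^{ju}]/\binom{jn}{ju}$. Hence, for $M\ge3nk^{n-1}$,
\begin{equation}\label{eq:average}
\mathbb{E}_{\cM_n}[P_e]=\sum_u\kappa_u\,\frac{\mathrm{Coeff}\big[(B^{(M)}(x))^m,\,x^{ju}\big]}{\binom{jn}{ju}} .
\end{equation}

\section{Reconstruction of the Tanner Graph in the Regular LDPC Code Ensemble}

Throughout this section $k\ge4$. We first extract counts of small subgraphs from the PWEF, and then assemble the graph from these counts.

\begin{definition}
A \emph{check system} on $[t]$ is a set $F$ of $k$-subsets of $[t]$, again called checks. Let $\nu(F)$ be the number of variables which they cover. A variable is \emph{private} in $F$ if it lies in exactly one check of $F$. A \emph{transversal} of $F$ is a vector $y\in\{0,1\}^t$ with $h\cdot y=1$, over the integers, for all $h\in F$. The system is \emph{$\epsilon$-sparse} if any two checks share fewer than $k/2$ variables and
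\[
\nu(E)\ge(k-1-\epsilon)|E|\quad\text{for all }E\subseteq F.
\]
\end{definition}

\begin{lemma}\label{lem:sparse}
Let $t\ge k$, and let $F=\{h_1,\dots,h_e\}$ be a $\frac16$-sparse check system on $[t]$.

(a) $F$ has a transversal.

(b) There are $w_0,\dots,w_e\in\mathbb{Z}^t$ with $\sum_{b=0}^e\|w_b\|_\infty\le t^{7k}$, with $h_a\cdot w_b=\delta_{ab}$ for $1\le a\le e$ and $0\le b\le e$, and with
\[
|g\cdot w_0|>\sum_{b=1}^e|g\cdot w_b|\quad\text{for every $k$-set }g\notin F.
\]
In particular, the real span of $F$ contains no $k$-set outside $F$.
\end{lemma}

\begin{IEEEproof}
(a) Let $E$ be any check system which has no transversal and is minimal with this property. It satisfies:
\begin{itemize}
\item[(i)] each check has at most $k-2$ private variables;
\item[(ii)] no variable lies in exactly two checks both of which have $k-2$ private variables.
\end{itemize}
Indeed, otherwise delete the offending check or pair of checks and take a transversal of the rest. In case (ii), set the variable in question to $0$. Each deleted check has at most one further non-private variable, so its private variables can be set to complete the transversal.

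Suppose that $E\subseteq F$, and remove the private variables from the Tanner graph of $E$. By (i) the result has minimum degree at least $2$, and by (ii) none of its components is a cycle. So it is a subdivision of a multigraph of minimum degree at least $3$, with $n_0$ vertices and $n_1\ge3n_0/2$ edges. By (ii), each subdivided edge has at most one check in its interior. Hence $|E|\le n_1+n_0\le5(n_1-n_0)$. But $n_1-n_0=(k-1)|E|-\nu(E)\le|E|/6$, a contradiction.

(b) Note that $e<t$. Every $E\subseteq F$ has at least $2\nu(E)-k|E|\ge\frac38k|E|$ private variables. It has more than $k$ of them if $|E|\ge2$; for $|E|=2$ this follows from the condition on pairs.

Let $g$ be any $k$-set and $G=F\cup\{g\}$. In every nonempty $E\subseteq G$, at least $|E|/6$ checks have a private variable. Indeed, $g$ covers only $k$ variables, so there is always one such check, and for $|E|\ge7$ there are at least $\frac38(|E|-1)-1\ge|E|/6$.

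Delete all checks of $G$ which have a private variable, and repeat. This exhausts $G$ in at most $1+6\log t$ rounds. Give each check a \emph{pivot}, one of its variables which was private when the check was deleted. Apart from its own pivot, a check contains only pivots of later rounds. For any $h^\circ\in G$ we can therefore solve the equations $h^\circ\cdot w=1$ and $h\cdot w=0$ $(h\in G\setminus\{h^\circ\})$ by back substitution, with $w$ an integer vector supported on the pivots. The bound on the entries starts at $1$ and grows by a factor of at most $k$ per round. So $\|w\|_\infty\le U$, where $U=t^{6\log k}$.

This gives $w_1,\dots,w_e$. For each $g\notin F$ it also gives a vector $w^g$ orthogonal to $F$ with $g\cdot w^g=1$. Choose among the $w^g$ a basis of their span, and combine its members with independent uniform coefficients from $[t^k]$. Each $g\notin F$ is orthogonal to the result with probability at most $t^{-k}$, and there are fewer than $t^k$ such sets. So some combination $w$ has $g\cdot w\ne0$ for all $g\notin F$, and $\|w\|_\infty\le t^{k+1}U$. Put $w_0=ktUw$. Then $|g\cdot w_0|\ge ktU>keU$, as required, and the norms sum to at most $(k+1)t^{k+2}U^2\le t^{7k}$.
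\end{IEEEproof}

For an injection $\phi:[t]\to[n]$, let $H[\phi]$ be the system of $k$-subsets $h$ of $[t]$ for which $\phi(h)$ is a check of $H$. For a check system $F$ on $[t]$, let $N_H(F)$ be the number of injections with $H[\phi]=F$. Put $\epsilon_0=1/(12k^2)$.

\begin{proposition}\label{prop:local}
There is a constant $s_0(k)$ such that the following holds for $s_0(k)\le s\le n$. Let $H$ have $n$ columns and all rows of weight $k$, and let $H[\phi]$ be $\epsilon_0$-sparse for all injections $\phi:[t]\to[n]$ with $t\le s$. Let $H'$ be any binary matrix with $n$ columns such that $S_{H'}=S_H$ at all integer points of $[0,2k^2s^{7k}]^n$. Then $H'$ has no row of weight less than $k$, and $N_{H'}(F)=N_H(F)$ for every check system $F$ on $[t]$ with $t\le s$.
\end{proposition}

\begin{IEEEproof}
\emph{Step 1: test vectors.} Put $W=s^{7k}$ and $c=2kW$. Let $t\le s$, $y\in\{0,1\}^t$ and $w\in\mathbb{Z}^t$ with $\|w\|_\infty\le W$. For an injection $\phi$, define $z$ by
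\[
z_{\phi(i)}=\begin{cases}(k-1)c-w_i&\text{if }y_i=1\ \text{(a \emph{high} entry)},\\ c+w_i&\text{if }y_i=0\ \text{(a \emph{low} entry)},\end{cases}
\]
with all other entries equal to $2c$. All entries lie between $c-W$ and $(k-1)c+W\le2k^2W$. The cone inequalities of a check hold in each of the following cases.
\begin{itemize}
\item The check has size greater than $k$. Here we use $k(c-W)\ge(k-1)c+W$.
\item It has size $k$ and no high entry. Here we use $3(c-W)\ge2c$.
\item It has size $k$ and two entries which are not low. Here we use $2c+(k-2)(c-W)\ge(k-1)c+W$.
\end{itemize}
Any other check of size $k$ has one high entry and $k-1$ low entries. It equals $\phi(h)$ for some $h$ with $h\cdot y=1$, and its inequalities hold exactly when $h\cdot w\ge0$.

Suppose $H'$ has a row of weight $t<k$. Take $y=(1,0,\dots,0)$ and $w=0$. Then $z\in\cK(H)$ for every $\phi$, whereas $z\notin\cK(H')$ if $\phi$ maps onto that row. This contradicts $S_H(z)=S_{H'}(z)$, so there is no such row.

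Let $\Phi_H(y,w)$ count the injections $\phi$ such that $h\cdot w\ge0$ for all $h\in H[\phi]$ with $h\cdot y=1$. We have shown that $\Phi_H(y,w)=\frac{n!}{(n-t)!}S_H(z)$, and likewise for $H'$. Thus
\begin{equation}\label{eq:Phi}
\Phi_H(y,w)=\Phi_{H'}(y,w).
\end{equation}

\emph{Step 2: detecting a sparse system.} Let $F$ be $\frac16$-sparse on $[t]$, where $k\le t\le s$. Take a transversal $y$ and vectors $w_0,\dots,w_e$ from Lemma~\ref{lem:sparse}. Let $\Gamma$ consist of the $k$-sets $g\notin F$ with $g\cdot y\ne1$ or $g\cdot w_0>0$. For $A\subseteq[e]$, put $w_A=w_0-\sum_{a\in A}w_a$. An injection with $H[\phi]=G$ is counted by $\Phi_H(y,w_A)$ exactly when $G\subseteq F\cup\Gamma$ and $h_a\notin G$ for all $a\in A$. Therefore
\begin{equation}\label{eq:detect}
\sum_{A\subseteq[e]}(-1)^{|A|}\Phi_H(y,w_A)=\sum_{F\subseteq G\subseteq F\cup\Gamma}N_H(G).
\end{equation}
The same identity holds for $H'$, and by (\ref{eq:Phi}) its value is the same.

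\emph{Step 3: $H'[\phi]$ is $\epsilon_0$-sparse for $t\le12k^2$.} Both sides of (\ref{eq:Phi}) depend on $w$ only through the signs of the products $g\cdot w$ over $k$-sets $g$. There are finitely many sign patterns, and each is realized by an integer vector. So if $s_0(k)$ is large enough, (\ref{eq:Phi}) holds for all real $w$. It is then an identity between sums of indicators of cones, and by Lemma~\ref{lem:val}(b) it holds for the dual cones too. The dual cone belonging to $\phi$ is generated by the checks $h$ of $H[\phi]$, or of $H'[\phi]$, with $h\cdot y=1$.

Suppose that $E\subseteq H'[\phi]$ has a transversal $y$. By the dual identity, the cone generated by $E$ is covered by the spans of the systems $H[\psi]$. A convex set covered by finitely many subspaces lies in one of them. By Lemma~\ref{lem:sparse}(b), $E\subseteq H[\psi]$ for some $\psi$, and so $E$ is $\epsilon_0$-sparse.

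It remains to show that $H'[\phi]$ has a transversal. If not, take a minimal subsystem $E$ without one, and let $e=|E|$. At least two checks of $E$ have no private variable. Otherwise we could set one variable of the exceptional check, if there is one, to $1$ and complete the transversal with private variables. In particular $e\ge3$.

Let $h\in E$ have the largest number $q$ of private variables, so that $q\le k-2$ by (i). The system $E\setminus\{h\}$ has a transversal, so it is $\epsilon_0$-sparse and has fewer than $t\le1/\epsilon_0$ checks. By integrality it covers at least $(k-1)(e-1)$ variables. Hence
\[
ke\ge2\nu(E)-(e-2)q\ge2(k-1)(e-1)-(e-4)q .
\]
If $e\ge4$, then $q\le k-2$ gives $k\le3$, which is false. If $e=3$, we obtain $k=4$, $q=0$ and $\nu(E)=6$. Then the two checks of $E\setminus\{h\}$ share two variables, contrary to sparseness.

\emph{Step 4: $H'[\phi]$ is $\epsilon_0$-sparse for $12k^2<t\le s$.} We use induction on $t$. Let $F=H'[\phi]$. Any $E\subseteq F$ which misses a variable is $\epsilon_0$-sparse by induction, and this includes every pair of checks. If $E$ covers $[t]$, some variable lies in at most $k|E|/t$ of its checks. Deleting these checks gives
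\[
\nu(E)\ge(k-1-\epsilon_0)(1-k/t)|E|\ge(k-1-\tfrac16)|E| .
\]
So $F$ is $\frac16$-sparse and Step 2 applies. The right side of (\ref{eq:detect}) is positive for $H'$, and hence for $H$. Thus $F$ is contained in some $H[\psi]$, and it is $\epsilon_0$-sparse.

\emph{Step 5: equality of the counts.} The case $t<k$ is trivial. If $F$ is not $\epsilon_0$-sparse, both counts are zero. Otherwise (\ref{eq:detect}) gives $N_H(F)=N_{H'}(F)$ by downward induction on $|F|$.
\end{IEEEproof}

We next attach to each variable node a signature made of counts of small subgraphs. Let $3\le j<k$ and $D=(j-1)(k-1)$. Let $L$ be the largest integer with $D^L\le n\log n$, and let $R$ be the set of integers in $[0.55L,0.6L]$.

\begin{definition}
Let $\rho\in R$ and $d=2\rho-L$. A \emph{$\rho$-lasso} at a variable node $v$ is an ordered pair of paths of length $2\rho+1$ from $v$ in the Tanner graph which have the same first $2d$ edges, the same final vertex and different last edges. The last edge of the second path is the \emph{closing edge}. Let $X_\rho(v)$ be the number of $\rho$-lassos at $v$. The \emph{signature} of $v$ is $X(v)=(X_\rho(v))_{\rho\in R}$.
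\end{definition}

\begin{lemma}\label{lem:random}
With high probability in $\cM_n$, and hence in $\cM_n^*$:

(a) any $e\le\log^5n$ check nodes have at least $(k-1-\epsilon_0)e$ neighbors;

(b) $X_\rho(v)=O(\log^2n)$, uniformly in $v$ and $\rho\in R$;

(c) the $n$ signatures are distinct.
\end{lemma}

\begin{IEEEproof}
We reveal the matching one edge at a time. While $o(n)$ edges are known, a new edge ends at a specified vertex with conditional probability $O(1/n)$. Implied constants depend only on $j$ and $k$.

(a) Failure requires more than $(1+\epsilon_0)e$ of the $ke$ edges to end at variables already seen. Its probability is at most
\[
\sum_{1\le e\le\log^5n}m^e2^{ke}(2ke/n)^{(1+\epsilon_0)e}=o(1).
\]

(b) A \emph{route} from $v$ is a list of choices of outgoing socket, never returning through the socket of entry. There are $jD^\rho\le n^{0.61}$ routes of length $2\rho+1$. Eight given routes trace a graph of cycle rank at least $7$ with probability $O((\log^2n/n)^7)$, since seven new edges must end at vertices already seen. As $1+8\cdot0.61<7$, with high probability this happens for no $v$, no $\rho$ and no eight routes.

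On this event, consider the paths of length $2\rho+1$ from $v$ to a given check. Add them one at a time, skipping those which bring no new edge. Each added path after the first increases the cycle rank. So their union has cycle rank at most $6$, and there are at most $2^6$ paths. Each edge therefore closes at most $2^{12}$ $\rho$-lassos at $v$.

Suppose that the $\rho$-lassos at $v$ have at least $(8\rho+5)r$ distinct closing edges, and choose one lasso for each. A lasso has at most $4\rho+2$ edges. By Tur\'an's bound, we can keep $r$ lassos none of which contains the closing edge of another. Each is described by one of at most $j^2D^{2\rho-d}=j^2D^L$ pairs of routes. Given $r$ such pairs, first follow all steps other than the closing ones. The $r$ closing edges must then be new and must end at prescribed checks. The probability that such a family exists is at most
\[
\binom{j^2D^L}{r}\big(O(1/n)\big)^r\le\big(O(\log n)/r\big)^r .
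\]
This is at most $n^{-2}$ when $r$ is a large multiple of $\log n$, and (b) follows.

(c) Fix variable nodes $v\ne v'$, and explore the graph breadth first from $\{v,v'\}$. Level $r$ consists of the vertices at distance $r$ from this pair. They have degree $\Delta_r$, which is $j$ for even $r$ and $k$ for odd $r$. Put $\Pi_r=\prod_{i=1}^r(\Delta_i-1)$, so that $\Pi_{2\rho}=D^\rho$. We need only the levels $r\le1.2L$, where $\Pi_r\le n^{0.61}$.

At most $2j\Pi_r$ edges lead from level $r$ to level $r+1$. Call such an edge a \emph{repeat} if it ends at a vertex already reached, and let $\gamma_r$ be the number of repeats. Each edge is a repeat with conditional probability $O(\Pi_r/n)$. By binomial tail bounds, except with probability $O(n^{-2.4})$,
\begin{equation}\label{eq:repeats}
\sum_{r:\,\Pi_r\le n^{0.1}}\gamma_r\le2,\qquad\gamma_r\le\Pi_r^{1/2}\ \text{ if }\Pi_r>n^{0.1}.
\end{equation}

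Let $V_r$ be the part of level $r$ which is strictly nearer to $v$ than to $v'$. Let $\omega_r$ count its \emph{free} sockets, meaning those not leading to level $r-1$. Suppose a vertex of level $r+1$ has $p$ edges to level $r$, of which $q$ go to $V_r$. It contributes $\Delta_{r+1}-p$ to $\omega_{r+1}$ if $q=p$, and $0$ otherwise. In both cases this is at least $(\Delta_{r+1}-1)q-\Delta_{r+1}(p-1)$. Summing gives
\[
\frac{\omega_{r+1}}{\Pi_{r+1}}\ge\frac{\omega_r}{\Pi_r}-\gamma_r\frac{\Delta_{r+1}}{\Pi_{r+1}} .
\]
Here $\omega_0=j\ge3$ and $\Delta_{r+1}/\Pi_{r+1}\le\min\{4/3,\,2/\Pi_r\}$. So (\ref{eq:repeats}) implies that $\omega_{2\rho}\ge(\frac13-o(1))D^\rho\ge D^\rho/4$ for all $\rho\in R$.

We claim that, given any exploration up to level $2\rho$ with $\omega_{2\rho}\ge D^\rho/4$, the probability that $X_\rho(v)=X_\rho(v')$ is $o(1)$, uniformly in $\rho$ and in the exploration. That exploration determines the earlier coordinates of both signatures, and $|R|=\Theta(\log n)$. So the claim gives
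\[
\Pr[X(v)=X(v')]\le O(n^{-2.4})+(o(1))^{|R|}=o(n^{-2}),
\]
which proves (c).

To prove the claim, fix a shortest path from $v$ to each vertex of $V_{2\rho}$. Group the free sockets of $V_{2\rho}$ by the first $2d$ edges of these paths. There are at most $jD^d$ groups. Cut each group into \emph{blocks} of $2b$ sockets, where $b=\lfloor D^{\rho-d}/(16j)\rfloor\ge n^{0.39}$. At most $D^\rho/8$ sockets are left over. Call half of each block \emph{left} and the other half \emph{right}. The right sockets $a_1,\dots,a_N$ satisfy $N\ge D^\rho/16$, so $Nb=\Omega(n\log n)$. Choose also distinct sockets $a_1',\dots,a_N'$ of unexplored variable nodes.

Reveal the remaining edges at level $2\rho$, leaving the right sockets until last. The value of $X_\rho(v')$ does not depend on the edges at the $a_i$ or the $a_i'$. The expected number of repeats is $O(n^{0.22})$, so with probability $1-o(1)$ there are at most $b/4$. Call $i$ a \emph{success} if $a_i$ leads to a check already reached by a left socket of its block. As long as there are at most $b/4$ repeats, at least $b/2$ such checks have only one revealed edge. A success then has conditional probability at least $b/(2jn)$. Hence, for any fixed $A$, there are at least $A$ successes with probability $1-o(1)$.

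Now reveal the edges at the $a_i'$. Call $i$ \emph{active} if one of $a_i,a_i'$ leads to a check reached by a left socket of the block of $a_i$, while the other leads to a check with no other revealed edge. Only $o(n)$ edges have been revealed, so with probability $1-o(1)$ the first $A$ successes are all active.

Condition on everything revealed except, for each $i$, which of the two partners of $\{a_i,a_i'\}$ belongs to $a_i$. These choices are independent fair coins, and they affect neither activity nor $X_\rho(v')$. No $\rho$-lasso at $v$ uses the edge at $a_i'$, and the edge at $a_i$ can only be a last edge. Let $i$ be active. If $a_i$ leads to the check with no other revealed edge, then no lasso uses it. With the other choice, at least one lasso does. Thus $X_\rho(v)$ is strictly increasing in each active coin. Once the other coins are fixed, the outcomes with $X_\rho(v)=X_\rho(v')$ form an antichain. By Sperner's theorem, as in \cite{Erdos}, they have probability at most $A^{-1/2}$. Since $A$ is arbitrary, the claim follows.
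\end{IEEEproof}

We can now prove the reconstruction theorem.

\begin{theorem}\label{thm:main}
Fix $3\le j<k$, and draw $H$ from $\cM_n^*$. With high probability, the following holds for every binary matrix $H'$ with $n$ columns. Suppose that
\begin{itemize}
\item[(a)] $B^{(M)}_{H'}=B^{(M)}_H$ for some $M\ge(\log n)^{30k}$, or
\item[(b)] $P_e(H')=P_e(H)$ on every channel.
\end{itemize}
Then, after a permutation of columns, the rows of $H'$ of weight at most $k$ are exactly the rows of $H$. In case (a), the two matrices then also define the same code.
\end{theorem}

\begin{IEEEproof}
Assume the conclusions of Lemma~\ref{lem:random}. By part (b) of that lemma, there is an integer $A=\Theta(\log^3n)$ such that $\sum_{i,\rho}X_\rho(v_i)<A$ for every check $\{v_1,\dots,v_k\}$ of $H$. Put $s=k(1+2LA)=\Theta(\log^4n)$.

A set of $t\le s$ variables contains at most $jt/k<s$ checks. By Lemma~\ref{lem:random}(a), two checks share at most two variables, and for $k=4$ they share at most one by the definition of $\cM_n^*$. The same lemma now shows that $H[\phi]$ is $\epsilon_0$-sparse whenever $t\le s$. For large $n$ we have $2k^2s^{7k}\le\frac13(\log n)^{30k}$. So Proposition~\ref{prop:local} applies, by (\ref{eq:SB}) in case (a) and by Theorem~\ref{thm:lp}(b) in case (b).

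Define signatures for $H'$ using only its rows of weight $k$. For an array $a=(a_{i,\rho})$ of nonnegative integers with sum $|a|$, put
\[
\mu_a(H)=\sum_{(v_1,\dots,v_k)}\ \prod_{i\in[k],\,\rho\in R}\binom{X_\rho(v_i)}{a_{i,\rho}},
\]
where the sum is over all orderings of all checks of size $k$. This counts configurations made of an ordered check and $|a|$ lassos. Their checks cover at most $k(1+2L|a|)$ variables. Sorting the configurations by this set of variables writes $\mu_a(H)$ as a linear combination of the $N_H(F)$, with coefficients independent of $H$. Hence $\mu_a(H')=\mu_a(H)$ for $|a|\le A$.

For $|a|=A$ these moments vanish for $H$, and so also for $H'$. Thus $\sum_{i,\rho}X_\rho(v_i)<A$ on the checks of size $k$ of $H'$ as well, and all higher moments vanish for both matrices. By binomial inversion, the multiset of tuples $(X(v_1),\dots,X(v_k))$ is the same for $H$ and $H'$. In particular, all $n$ distinct signatures of $H$ occur among the $n$ variables of $H'$. Matching variables with equal signatures is therefore a bijection, and it carries the checks of $H$ onto the checks of size $k$ of $H'$. By Proposition~\ref{prop:local}, $H'$ has no smaller checks.

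After this permutation, every degree-$M$ pseudocodeword of $H'$ is one of $H$. In case (a) the two sets have equal size, so they coincide. Reducing them modulo $2$ gives the two codes.
\end{IEEEproof}

\section{Examples and Discussion}\label{sec:examples}

The following examples show that reconstruction fails for some LDPC matrices, and that the exponential degree in Theorem~\ref{thm:lp}(a) cannot be avoided.

\begin{theorem}\label{thm:examples}
Let $t\ge4$ and $n=6t$. For each of the following properties there are matrices $H_+,H_-$ with that property which have $n$ columns, row weights at most $6$ and column weights at most $8$.

(a) The PWEFs agree in every degree, but no coordinate permutation maps $\cK(H_+)$ onto $\cK(H_-)$.

(b) The PWEFs agree in every degree $M\le2^{t-2}$, but $P_e(H_+)\ne P_e(H_-)$ on some channel.
\end{theorem}

\begin{IEEEproof}
Take pairs of variables $\{a_i,b_i\}$ and groups $Z_i$ of four variables, for $i\in[t]$, with indices modulo $t$. Three checks of size $2$ force the variables of $Z_i$ to have a common value $c_i$. \emph{Link} $i$ consists of two checks, which are either
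\begin{align*}
&\{a_i,a_{i+1}\}\cup Z_i,\quad\{b_i,b_{i+1}\}\cup Z_i&&\text{(straight), or}\\
&\{a_i,b_{i+1}\}\cup Z_i,\quad\{b_i,a_{i+1}\}\cup Z_i&&\text{(crossed).}
\end{align*}
To \emph{guard} link $i$, add the four checks formed by a variable of pair $i$, a variable of pair $i+1$ and two fixed variables of $Z_{i+1}$. For (a) we guard all links, and for (b) we guard links $1,\dots,t-2$. In $H_+$ all links are straight, and in $H_-$ exactly one is crossed.

Exchanging $a_i$ and $b_i$ switches links $i-1$ and $i$ and preserves the other checks. So each of the $2^t$ choices of links gives a matrix equivalent to $H_+$ or $H_-$, according to the parity of the number of crossed links. Add the indicators of their sets of degree-$M$ pseudocodewords, with a minus sign for odd parity. The result is
\begin{equation}\label{eq:twist}
f=g\prod_{i=1}^t(I_i-J_i),
\end{equation}
where $I_i$ and $J_i$ indicate that the straight and the crossed link $i$ are satisfied, and $g$ indicates that all other checks are satisfied. Summing $f$ over the vectors of pseudoweight $u$ gives $2^{t-1}(B^{(M)}_u(H_+)-B^{(M)}_u(H_-))$.

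Write $\bar c=\min\{c,M-c\}$. By Proposition~\ref{prop:char}, a check with entries $p,q$ and with $r\in\{2,4\}$ further entries equal to $c$ is satisfied exactly when $p\equiv q\pmod2$ and $|p-q|\le r\bar c$. Suppose that $f\ne0$ at some vector and that link $i$ is guarded. The guard holds and one version of the link fails, so some $p,q$ satisfy
\begin{equation}\label{eq:double}
4\bar c_i<|p-q|\le2\bar c_{i+1}.
\end{equation}

(a) Inequality (\ref{eq:double}) cannot hold all the way around the ring. So $f=0$ for every $M$.

Both cones span the subspace of vectors which are constant on each $Z_i$, so an equivalence must permute the groups. In this subspace the cones are defined by nonnegativity, the guard inequalities $p-q\le2c_{i+1}$ and the link inequalities $p-q\le4c_i$. Each link check supplies a facet. To see this, set its variable in pair $i+1$ to $5$, the other pair variables to $0$, $c_i$ to $1$ and all other $c_l$ to $3$; exactly one inequality fails. The facets with coefficient $4$ thus define a graph on the $2t$ pair variables which any equivalence preserves. This graph consists of two $t$-cycles for $H_+$ and of one $2t$-cycle for $H_-$.

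(b) Here (\ref{eq:double}) gives $\bar c_{t-2}\ge2^{t-3}-1$ and then $M>4\bar c_{t-2}\ge2^{t-2}$. So $f=0$ for $M\le2^{t-2}$.

Now form (\ref{eq:twist}) with the fundamental cones in place of the layers, so that the conditions become $|p-q|\le rc$. Of the two matchings between two pairs of real numbers, the order-preserving one minimizes the larger difference. So whenever $I_i\ne J_i$,
\[
I_i-J_i=\mathrm{sgn}(b_i-a_i)\,\mathrm{sgn}(b_{i+1}-a_{i+1}).
\]
Each sign occurs twice around the ring, and hence $f\ge0$. Take $c_i=3^i$ for $i<t$, $c_t=\sum_{i<t}c_i$, $a_i=4\sum_{l<i}c_l$ and $b_i=a_i+1$. All guards and straight links hold and all crossed links fail, so $f=1$ at this point. The average of $f$ over coordinate permutations is $2^{t-1}(S_{H_+}-S_{H_-})$, which is therefore not zero. Theorem~\ref{thm:lp}(b) completes the proof.
\end{IEEEproof}

It was pointed out in \cite{Flanagan} that the pseudocodewords of sublinear AWGN-pseudoweight found in \cite{VK} do not appear in an analysis of fixed degree. By Theorem~\ref{thm:main}, one layer of polylogarithmic degree nevertheless determines them for a typical regular code, together with every other layer. Layers of fixed degree also carry structural information. By Proposition~\ref{prop:local} and Lemma~\ref{lem:random}(a), for each fixed $s$ there is a fixed $M$ whose PWEF determines, with high probability in $\cM_n^*$, all the counts $N_H(F)$ on at most $s$ variables.

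These results use the exact coefficients of the multivariate PWEF. They make no claim about the growth rates alone, or about the distribution of the AWGN-pseudoweight alone, and (\ref{eq:exact}) and (\ref{eq:average}) have too many terms to be efficient algorithms. The exponent $30k$ has not been optimized. We do not know whether Theorem~\ref{thm:main} holds with a degree $M$ independent of $n$.

\end{document}
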